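# Endogenous Cost in Cournot Oligopoly with Unequal Capacities: A Sharp Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a supplier with unit cost $c$ who sets a wholesale price for $n\ge2$ Cournot retailers with in-house capacities $T_1\le\dots\le T_n$. Demand is affine, and the supplier knows only the atomless distribution of its intercept. For equal capacities, Leonardos and Melolidakis proved that a non-trivial market has a unique equilibrium if the mean residual life function $m$ of this distribution is decreasing (DMRL). We extend their theorem to unequal capacities. Optimal margins solve an explicit fixed point equation, and under DMRL this equation has exactly one solution whenever

$$m\big(c+(n+1)T_n\big)>\kappa_n(T_n-T_1),\qquad \kappa_n=\frac{\sqrt{n^4+4n^2-4}-1}{n}.$$

For every $n\ge2$, no smaller constant guarantees a unique equilibrium. With $n+3$ in place of $\kappa_n$ and $c>0$, the result extends to distributions with decreasing generalized mean residual life and finite variance. For $n\ge3$, every atomless distribution with finite variance gives multiple equilibria for some capacities and cost; for $n=2$ this is false. Finally, under DMRL, the probability of trade, given that trade would occur under complete information, is at least $1/(en^2)$. This bound is asymptotically sharp.

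## 1. Introduction

Firms that compete in the same retail market seldom have the same production capacity. When they all turn to one supplier for additional units, the small firms order first and the large ones order only if demand is high. A supplier who must commit to a price before demand is known may then hesitate between a low price aimed at all firms and a high price aimed at a few.

Leonardos and Melolidakis (2016) model this supply chain as a two-stage game. Their main theorem concerns retailers with a common capacity $T$. It states that an optimal margin solves $r=m(r+c+(n+1)T)$, where $m$ is the mean residual life (MRL) function of the supplier's belief. If $m$ is decreasing and trade is possible, the optimal margin exists and is the only solution. They solve the asymmetric duopoly under complete information, but leave unequal capacities aside under demand uncertainty because of the computational difficulty. The objective of this paper is to treat that case for any number of retailers.

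### 1.1. Model summary

In the first stage, the supplier announces a uniform wholesale price. The intercept of the affine inverse demand is then realized. In the second stage, the retailers observe both numbers and simultaneously decide how much to produce and how much to order. The only substantive change from Leonardos and Melolidakis (2016) is that the capacities may differ.

### 1.2. Overview of results

Our main result is Theorem 3. The contributions are:

- a fixed point equation for the optimal margin, valid for all capacities;
- uniqueness for DMRL beliefs under a bound on the spread of the capacities, with the best possible constant for every $n\ge2$, and a version for a wider class of beliefs;
- a proof that, for $n\ge3$, no atomless belief with finite variance ensures uniqueness for all capacities and costs (Theorem 5);
- an asymptotically sharp bound on the probability of lost trade for DMRL beliefs and arbitrary capacities (Theorem 7).

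When the capacities are equal, our bound on the spread reduces to the assumption that trade is possible. The original theorem is therefore a special case.

### 1.3. Related work

For retailers without capacities and a supplier with zero cost, Leonardos, Melolidakis and Koki (2017) and Leonardos and Melolidakis (2018) weaken DMRL to a strictly decreasing ratio $m(t)/t$ and a finite second moment. This builds on the generalized failure rate condition of Lariviere and Porteus (2001). Theorem 3(b)(ii) contains their uniqueness result. In these works, expected orders are proportional to a single term $\mathbb E(\alpha-t)^+$. With unequal capacities they are a sum of such terms, whose thresholds move with the price at different speeds and even in opposite directions.

Ties between two wholesale prices already appear in the complete information duopoly of Leonardos and Melolidakis (2016). Lagerlöf (2006) and Leonardos and Melolidakis (2019) study uniqueness when the uncertainty falls on identical Cournot firms. As in the latter paper, we prove uniqueness by showing that a derivative crosses zero only downwards.

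We also use three classical ideas: the reduction of Cournot equilibrium to one equation (Szidarovszky and Yakowitz, 1977), the role of convexity of reciprocal demand in pricing (Caplin and Nalebuff, 1991), and the chord bound behind the inequality of Kantorovich (1948).

### 1.4. Outline

Section 2 sets up the model and Section 3 solves the second stage. Section 4 contains the main theorem. Section 5 considers arbitrary spreads and Section 6 studies inefficiency. Sections 7 and 8 conclude. All proofs are in the Appendix.

## 2. The Model

The market consists of one supplier and $n\ge2$ retailers. The following assumptions are common knowledge.

1. Retailer $i$ can produce up to $T_i$ units at a cost normalized to zero, where $0\le T_1\le\dots\le T_n$. The *spread* is $\Delta:=T_n-T_1$.
2. The supplier has unlimited capacity and unit cost $c\ge0$. He chooses a margin $r\ge0$ and charges $w=c+r$.
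3. Retailer $i$ sells $Q_i\in[0,\alpha]$, and the retail price is $p=\alpha-\sum_iQ_i$. He uses his own capacity first, which is strictly optimal if $w>0$. His payoff is $pQ_i-w(Q_i-T_i)^+$.
4. The intercept $\alpha\ge0$ has a continuous distribution function $F$ and a finite mean. Its support has infimum $\alpha_L$ and supremum $\alpha_H\le\infty$. The supplier maximizes expected profit before $\alpha$ is realized.

Write $\bar F=1-F$ and

$$\pi(t):=\mathbb E(\alpha-t)^+=\int_t^\infty\bar F(s)\,ds .$$

The MRL function is $m(t):=\pi(t)/\bar F(t)$ for $t<\alpha_H$, and $m(t):=0$ otherwise. Since $\mathbb E(\alpha\mid\alpha>t)$ is non-decreasing and at most $\alpha_H$,

$$m(s)-m(t)\le t-s\qquad\text{for } s\le t. \tag{1}$$

We call $F$ *DMRL* if $m$ is non-increasing. We call it *DGMRL* (decreasing generalized MRL) if $m(t)/t$ is non-increasing on $(0,\infty)$. A DMRL distribution is DGMRL, and it satisfies $\mathbb E\alpha^2=2\int_0^\infty\pi\le2m(0)\,\mathbb E\alpha<\infty$.

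## 3. Second-stage equilibrium and expected orders

Define the continuous, strictly increasing function

$$\Psi_w(p):=p+\sum_{i=1}^n\big[\min\{T_i,p\}+(p-w-T_i)^+\big].$$

**Proposition 1.** *The second stage has a unique Nash equilibrium. Its retail price solves $\Psi_w(p)=\alpha$. Retailer $i$ produces $\min\{T_i,p\}$ and orders $(p-w-T_i)^+$.*

Let $q(\alpha,w)$ be the total order and let $D(w):=\mathbb E\,q(\alpha,w)$. The supplier maximizes $u(r):=rD(c+r)$. He receives an order if and only if $\alpha$ exceeds

$$a(w):=\Psi_w(T_1+w)=2T_1+w+\sum_{i\ge2}\min\{T_i,T_1+w\}.$$

The slopes of $a$ lie in $[1,n]$. We call the cost $c$ *non-trivial* if $a(c)<\alpha_H$; otherwise $u\equiv0$.

To describe $D$, fix $w>0$. Let $p_1<\dots<p_N$ be the distinct numbers among the $T_i$ and the $T_i+w$ that are at least $T_1+w$. Put

$$t_h:=\Psi_w(p_h),\qquad k_h:=\#\{i:T_i+w\le p_h\},\qquad j_h:=\#\{i:T_i>p_h\}.$$

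When demand is just above $t_h$, there are $k_h$ retailers who order and $j_h$ who have idle capacity. With $g_0:=0$ and $j_0:=j_1$, set

$$g_h:=\frac{k_h}{1+k_h+j_h},\qquad \mu_h:=g_h-g_{h-1},\qquad \lambda_h:=(1+j_h)g_h-(1+j_{h-1})g_{h-1}.$$

**Lemma 2.** *The function $D$ is continuously differentiable on $(0,\infty)$, all $\mu_h$ are positive, and*

$$D(w)=\sum_h\mu_h\pi(t_h),\qquad -D'(w)=\sum_h\lambda_h\bar F(t_h). \tag{2}$$

*Moreover,*

$$\frac{\pi(a(w))}{n+1}\le D(w)\le\frac{n\,\pi(a(w))}{n+1}, \tag{3}$$

$$\sum_h\mu_h\bar F(t_h)\le-D'(w)\le\sum_h(1+j_h)\mu_h\bar F(t_h). \tag{4}$$

*If $w\ge\Delta$, then*

$$D(w)=\sum_{k=1}^n\frac{\pi(w+\tau_k)}{k(k+1)},\qquad\text{where }\ \tau_k:=(k+1)T_k+\sum_{i>k}T_i. \tag{5}$$

## 4. Subgame-perfect equilibrium with unequal capacities

For $w>0$ with $a(w)<\alpha_H$, define the *effective MRL function*

$$M(w):=\frac{D(w)}{-D'(w)}=\frac{\sum_h\mu_h\bar F(t_h)\,m(t_h)}{\sum_h\lambda_h\bar F(t_h)},$$

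and put $M(w):=0$ if $a(w)\ge\alpha_H$. For $w\ge\Delta$, it is a weighted average of the values $m(w+\tau_k)$. For a common capacity $T$, it equals $m(w+(n+1)T)$. Let

$$b:=c+(n+1)T_n,\qquad \kappa_n:=\frac{\sqrt{n^4+4n^2-4}-1}{n}.$$

Squaring shows that $n<\kappa_n<n+1/n$. For example, $\kappa_2=\sqrt7-\tfrac12$.

**Theorem 3 (Equilibria with unequal capacities).** *Let $n\ge2$.*

**(a) (Necessary condition.)** *If $c$ is non-trivial, every optimal margin is a positive solution of*

$$r=M(c+r). \tag{6}$$

*If $\mathbb E\alpha^2<\infty$, an optimal margin exists at every non-trivial cost, and it is unique at all but countably many of them.*

**(b) (Sufficient conditions.)** *An optimal margin exists and is the only positive solution of (6) in each of the following cases.*

- *(i) $F$ is DMRL and $m(b)>\kappa_n\Delta$.*
- *(ii) $F$ is DGMRL, $\mathbb E\alpha^2<\infty$ and $m(b)>(n+3)\Delta$. If $b=0$, we also require $m(t)/t$ to be strictly decreasing on $(0,\alpha_H)$.*

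**(c) (Sharpness.)** *For every $\kappa<\kappa_n$, there are a DMRL belief, capacities with $\Delta>0$ and a non-trivial cost $c>0$ such that $m(b)>\kappa\Delta$ and the supplier has at least two optimal margins.*

The closed form solution of Leonardos and Melolidakis (2016) also extends, with the average capacity in place of $T$.

**Corollary 4.** *Under (i) or (ii), the game has a unique subgame-perfect Bayesian Nash equilibrium, given by (6) and Proposition 1. Let*

$$\hat r:=\frac12\Big(\mathbb E\alpha-c-\frac{n+1}{n}\sum_iT_i\Big).$$

*If in addition $\hat r+b\le\alpha_L$, then the equilibrium margin is $\hat r$.*

## 5. Why the belief alone cannot ensure uniqueness

One might hope to drop the bound on the spread by assuming more about $F$, such as a log-concave density. With three or more retailers, this is impossible.

**Theorem 5.** *Let $n\ge3$, and let $F$ be any continuous distribution on $[0,\infty)$ with $\mathbb E\alpha^2<\infty$. There are capacities and a non-trivial cost $c>0$ at which the supplier has at least two optimal margins.*

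Part (a) of the next result shows that $n\ge3$ is needed. Part (b) replaces the lower bound on $m(b)$ by a lower bound on the cost.

**Proposition 6.** *Let $c$ be non-trivial. An optimal margin exists and is the only positive solution of (6) if either*

- *(a) $n=2$ and $F$ is uniform on $[0,\alpha_H]$; or*
- *(b) $c\ge\Delta$, and $F$ is DMRL with a non-increasing density on $(a(c),\infty)$.*

## 6. Unequal capacities can raise the risk of a stockout

An informed supplier trades on the event $U:=\{\alpha>a(c)\}$. An uninformed supplier with optimal margin $r^*$ fails to trade on $V:=\{\alpha\le a(c+r^*)\}$. For equal capacities and DMRL beliefs, Leonardos and Melolidakis (2016) prove that $P(V\mid U)\le1-e^{-1}$. For unequal capacities, no constant below one works for all $n$.

**Theorem 7.** *Let $F$ be DMRL and let $c$ be non-trivial. For all capacities and every optimal margin,*

$$P(V\mid U)\le1-\frac1{en^2}.$$

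*If $c\ge\Delta$, then $P(V\mid U)\le1-e^{-1}$. The infimum of $1-P(V\mid U)$ over all non-trivial DMRL markets with $n$ retailers is $(1+o(1))/(en^2)$ as $n\to\infty$.*

In the nearly extremal markets, one retailer has no capacity. A higher wholesale price lets his $n-1$ rivals bring idle capacity into use, so his orders fall quickly. The supplier then prefers to price for the rare demand levels at which everyone orders.

## 7. Discussion & future work

**Sharpness.** The constant $\kappa_n$ is optimal over the DMRL class, although a particular market may have a unique equilibrium without satisfying (i). We do not claim that $n+3$ is optimal in (ii). By Theorem 3(c), the best constant there lies in $[\kappa_n,n+3]$. The exact constant in Theorem 7 for fixed $n$ also remains open.

**Market structure.** The proofs rely on affine demand and a common in-house cost. Since the capacities are now arbitrary, a natural next step is to let the retailers choose them in an earlier stage.

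## 8. Conclusions

The MRL description of the supplier's optimal price extends to unequal capacities. For DMRL beliefs, the equilibrium is unique when $m(b)>\kappa_n\Delta$, and this constant cannot be lowered. For $n\ge3$, no atomless belief with finite variance gives uniqueness for all capacities and costs. Under DMRL, unequal capacities lower the worst-case conditional probability of trade from $1/e$ to asymptotically $1/(en^2)$.

## Appendix A. Auxiliary statements and proofs

### A.1. Proofs of Section 3

**Proof of Proposition 1.** In equilibrium $p\ge0$, since otherwise an active retailer makes a loss. Retailer $i$'s payoff is strictly concave in $Q_i$. His marginal revenue is $p-Q_i$, and his marginal cost is $0$ below $T_i$ and $w$ above it. Hence $Q_i$ is a best reply if and only if

$$Q_i=\begin{cases}p,&p\le T_i,\\ T_i,&T_i\le p\le T_i+w,\\ p-w,&p\ge T_i+w.\end{cases}$$

Market clearing now reads $\Psi_w(p)=\alpha$. As $\Psi_w(0)=0$ and $\Psi_w$ increases strictly to infinity, there is exactly one solution $p\ge0$. ∎

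**Proof of Lemma 2.** For $\alpha<t_1=a(w)$, the function $q$ vanishes near $(\alpha,w)$. For $t_h<\alpha<t_{h+1}$, where $t_{N+1}=\infty$, we have locally

$$\alpha=(1+k_h+j_h)p-k_hw+\text{const},\qquad q=k_h(p-w)+\text{const}.$$

Thus $q$ is affine near $(\alpha,w)$, with $\partial_\alpha q=g_h$ and $-\partial_wq=(1+j_h)g_h$. It follows that

$$q=\sum_h\mu_h(\alpha-t_h)^+,\qquad -\partial_wq=\sum_h\lambda_h\mathbf 1_{\{\alpha>t_h\}},$$

the second identity holding for $\alpha\notin\{t_1,\dots,t_N\}$.

The equation $\Psi_w(p)=\alpha$ shows that $p$ is non-decreasing in $w$ and $p-w$ is non-increasing in $w$. So $q$ is $n$-Lipschitz in $w$. Since $F$ has no atoms, dominated convergence gives (2) and the continuity of $D'$.

As $h$ increases, $k_h\ge1$ weakly rises and $j_h$ weakly falls, and one of them changes. Therefore $\mu_h>0$ and $\lambda_h\le(1+j_h)\mu_h$. Together with $-\partial_wq\ge\partial_\alpha q$, this gives (4). The bounds (3) follow from $g_1\ge1/(n+1)$ and $g_N=n/(n+1)$.

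If $w\ge\Delta$, then all $j_h$ vanish and $\Psi_w(T_k+w)=w+\tau_k$. The $k$-th buyer raises the slope of $q$ by $\frac{k}{k+1}-\frac{k-1}{k}=\frac1{k(k+1)}$, which gives (5). ∎

### A.2. Proofs of Section 4

**Proof of Theorem 3(a).** By (3) and (4), both $D(c+r)$ and $-D'(c+r)$ are positive on the non-empty interval

$$I:=\{r>0:a(c+r)<\alpha_H\},$$

and $u=0$ elsewhere. On $I$,

$$u'(r)=-D'(c+r)\,\big(M(c+r)-r\big).$$

This proves necessity. If $\mathbb E\alpha^2<\infty$, then $u(r)\le r\pi(r)\le\mathbb E(\alpha^2\mathbf 1_{\{\alpha>r\}})\to0$, so the maximum is attained.

Let $w,w'$ be optimal prices at non-trivial costs $c<c'$. Adding the two optimality inequalities gives $(c'-c)(D(w)-D(w'))\ge0$, so $w\le w'$. Hence the convex hulls of the optimal sets at different costs have disjoint interiors. Only countably many can contain more than one point. ∎

**Proof of Theorem 3(b).** Put $y:=m(b)>0$ and $C:=c+(n+1)T_1$, so that $b=C+(n+1)\Delta$. Since $a(c)\le b<\alpha_H$, part (a) gives existence. We must show that $u'$ has at most one zero in $I$. In case (ii) with $b=0$, equation (6) reads $m(r)/r=1$ and the claim is immediate. We exclude this case below.

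*Step 1: $u'(r)>0$ for $0<r\le\Delta$.* By (2) and (4),

$$u'(r)\ge\sum_h\mu_h\bar F(t_h)\big(m(t_h)-(1+j_h)r\big).$$

It suffices to show that $m(t_h)>(1+j_h)r$ for each $h$.

Suppose that $t_h>b$. Then $j_h=0$, because $p_h<T_n$ would give $t_h\le(n+1)p_h<b$. Also $t_h\le t_N=b+r$. Since $y>2\Delta$, (1) yields $m(t_h)\ge y-r>r$.

Suppose that $t_h\le b$. In case (i), $m(t_h)\ge y>n\Delta\ge(1+j_h)r$. In case (ii), note that

$$t_h\ge(n+1)T_1+(1+j_h)w\ge C+(1+j_h)r .$$

As $(1+j_h)r\le(n+1)\Delta$, we obtain

$$m(t_h)\ge y\,\frac{t_h}{b}\ge y\,\frac{(1+j_h)r}{(n+1)\Delta}>(1+j_h)r.$$

*Step 2: a criterion for uniqueness.* Let $r\in I$ be a zero of $u'$. By Step 1, $r>\Delta$, so (5) holds near $c+r$. Put

$$s_k:=c+r+\tau_k,\qquad m_k:=m(s_k).$$

Let $\nu_k$ be probability weights proportional to $\bar F(s_k)/(k(k+1))$, and let $\langle\cdot\rangle$ denote the average over $k$ with these weights. Then

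$$r=\langle m_k\rangle,\qquad s_n=b+r,\qquad s_{k+1}-s_k=(k+1)(T_{k+1}-T_k). \tag{7}$$

Since $\bar F(s_k)$ is non-increasing in $k$,

$$\sum_{l>k}\nu_l\le\frac{n+1}{n}\sum_{l=k+1}^n\frac1{l(l+1)}=\frac{n-k}{n(k+1)}. \tag{8}$$

Set $\chi=0$ in case (i) and $\chi=1$ in case (ii). Steps 3 and 4 prove that all $m_k$ are positive and that

$$r\left\langle\frac1{m_k}+\frac{\chi}{s_k}\right\rangle<2. \tag{9}$$

We first show that this suffices. The function $t^\chi\bar F(t)/\pi(t)$ is non-decreasing, and $(\log\pi)'=-1/m$. Thus, for $0<s<t<\alpha_H$,

$$0\le\log\frac{\bar F(s)}{\bar F(t)}\le\int_s^t\Big(\frac1{m(x)}+\frac\chi x\Big)dx .$$

So $F$ is locally Lipschitz on $(0,\alpha_H)$, and its density satisfies

$$f(t)\le\bar F(t)\Big(\frac1{m(t)}+\frac\chi t\Big)\quad\text{a.e.} \tag{10}$$

All $s_k$ lie in $(0,\alpha_H)$, so $u'$ is Lipschitz near $r$. For almost every $x$ near $r$, with $z_k=c+x+\tau_k$,

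$$u''(x)\le\sum_k\frac{\bar F(z_k)}{k(k+1)}\Big(\frac{x}{m(z_k)}+\frac{\chi x}{z_k}-2\Big).$$

The right side is continuous, and by (9) it is negative at $x=r$. Hence $u'$ is strictly decreasing near each of its zeros. A continuous function on an interval with this property has at most one zero.

*Step 3: proof of (9) in case (i).* Let $\delta_k:=(m_k-m_{k+1})/(k+1)$. By DMRL, (1) and (7), we have $0\le\delta_k\le T_{k+1}-T_k$. Therefore

$$d:=m_1-m_n=\sum_{k<n}(k+1)\delta_k\le n\Delta .$$

By (1), $y\le r+m_n\le2m_n+d$. As $y>n\Delta$, it follows that $m_n>0$. If $d=0$, the left side of (9) equals $1$.

Assume that $d>0$, and write $r=m_1-\theta d$ with $\theta\in[0,1]$. Summation by parts and (8) give $\theta d\le\sum_{k<n}\delta_k(n-k)/n$. Hence

$$(1+n\theta)\,d\le(n+1)\Delta. \tag{11}$$

Bounding $1/x$ by its chord on $[m_n,m_1]$, we get

$$r\Big\langle\frac1{m_k}\Big\rangle\le\big((1-\theta)m_1+\theta m_n\big)\Big(\frac{1-\theta}{m_1}+\frac\theta{m_n}\Big)=1+\frac{\theta(1-\theta)d^2}{m_n(m_n+d)}.$$

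Suppose that (9) fails. Then $\epsilon:=m_n/d$ is at most the non-negative root $\epsilon_0$ of $\epsilon_0(1+\epsilon_0)=\theta(1-\theta)$. Consequently,

$$y\le d(2\epsilon+1-\theta)\le d\,\Phi(\theta),\qquad \Phi(\theta):=\sqrt{1+4\theta(1-\theta)}-\theta. \tag{12}$$

The function $\Phi$ is concave and non-negative on $[0,1]$. It satisfies $\Phi(0)=\Phi'(0)=1$ and $n\Phi(n^{-2})=\kappa_n$. We derive the contradiction $y\le\kappa_n\Delta$ in three exhaustive cases.

*Case A: $\theta\ge n^{-2}$.* By concavity, $\Phi'\le1$ and $\Phi-\theta\Phi'\ge1$. So $\Phi(\theta)/(1+n\theta)$ is decreasing. By (11) and (12),

$$y\le(n+1)\Delta\,\frac{\Phi(n^{-2})}{1+1/n}=\kappa_n\Delta .$$

*Case B: $\theta\le\min\{n^{-2},1/9\}$.* Since $\Phi'(1/9)=14/\sqrt{113}-1>0$, the function $\Phi$ increases on $[0,1/9]$. Also $\Phi(1/9)<1.071<\Phi(1/4)$. Thus $\Phi(\theta)\le\Phi(n^{-2})$ for every $n\ge2$, and $d\le n\Delta$ gives $y\le\kappa_n\Delta$.

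*Case C: $n=2$ and $1/9<\theta<1/4$.* Let $v:=\bar F(s_2)/\bar F(s_1)$. Then $\theta=\nu_2=v/(3+v)$, so $1-v=(1-4\theta)/(1-\theta)$. The inequality $\pi(s_1)\le2\Delta\bar F(s_1)+\pi(s_2)$ gives $m_1\le2\Delta+vm_2$, that is,

$$d\big(1+(1-v)\epsilon\big)\le2\Delta .$$

Therefore

$$\frac{y}{2\Delta}\le\frac{2\epsilon+1-\theta}{1+(1-v)\epsilon}\le\frac{\Phi(\theta)}{1+(1-v)\epsilon_0},$$

because the middle expression increases in $\epsilon$. Put $\xi:=(1-4\theta)/16$. As $\epsilon_0\le1/4$ and $\theta>1/9$,

$$(1-v)\epsilon_0=\frac{(1-4\theta)\theta}{1+\epsilon_0}\ge\xi .$$

By concavity, $\Phi'(1/4)=2/\sqrt7-1>-1/4$ and $\Phi(1/4)>1$, we have

$$\Phi(\theta)\le\Phi(1/4)+\xi\le(1+\xi)\,\Phi(1/4).$$

Hence $y\le2\Delta\Phi(1/4)=\kappa_2\Delta$.

*Step 4: proof of (9) in case (ii).* If $\Delta=0$, then all $m_k=r$, and the left side of (9) is $1+r/(r+b)<2$. Otherwise, rescale units so that $\Delta=1$ and $y>n+3$. Let

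$$\ell:=s_n-s_1\in[2,n],\qquad \sigma:=n+1-\ell=\sum_{k<n}(n-k)(T_{k+1}-T_k)\in[1,n-1].$$

Then $s_1=b+r-\ell=C+r+\sigma$. By (7) and (8), $\langle s_k-s_1\rangle\le\sigma/n$. So (1) gives

$$m_1\le r+\sigma/n<r+\sigma\le s_1. \tag{13}$$

For $s_1\le s\le t$, DGMRL now gives $m(t)-m(s)\le(t-s)m(s)/s\le t-s$. Together with (1), this shows that $m$ is $1$-Lipschitz on $[s_1,\infty)$. Hence

$$|m_k-r|\le\ell,\qquad |m_1-r|\le\langle|m_k-m_1|\rangle\le\sigma/n. \tag{14}$$

Next, $s_1>b$. Otherwise $r+\sigma\le n+1$, and then

$$m_1\ge y\,\frac{s_1}{b}\ge y\,\frac{r+\sigma}{n+1}>r+\sigma,$$

contrary to (13). By (1), we therefore have $m_k\ge y-r$ for all $k$, and $m_1\ge y-r+\ell$. Adding the lower bounds in (14) yields

$$2m_k\ge y-\ell>\sigma+2,\qquad 2m_1\ge y+\ell-\sigma/n>6 .$$

In particular all $m_k$ are positive, and

$$\frac{|m_k-r|}{m_k}<\frac{2n}{\sigma+2},\qquad r+\sigma\le m_1+\frac{3\sigma}2\le\frac{(\sigma+2)m_1}{2}.$$

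Using $\langle m_k-r\rangle=0$ and (14), we conclude that

$$r\Big\langle\frac1{m_k}\Big\rangle-1=\Big\langle\frac{m_k-r}{m_k}\cdot\frac{m_k-m_1}{m_1}\Big\rangle<\frac{2\sigma}{(\sigma+2)m_1}\le\frac{\sigma}{r+\sigma}\le1-r\Big\langle\frac1{s_k}\Big\rangle .$$

This is (9). ∎

The next lemma is used to produce multiple equilibria.

**Lemma A.1.** *Assume that $\mathbb E\alpha^2<\infty$, and let $w_0>0$.*

*(a) Let $0<c_1<c_2$ be non-trivial costs. Suppose that some optimal price at $c_1$ is at most $w_0$, and some optimal price at $c_2$ is at least $w_0$. Then at some cost in $[c_1,c_2]$, either $w_0$ is optimal or there are at least two optimal prices.*

*(b) Suppose that $w_0$ is optimal at a non-trivial cost and that, as $s\downarrow0$,*

$$D(w_0-s)\ge D(w_0)-D'(w_0)s+\tfrac12Ks^2+o(s^2).$$

*Then $KD(w_0)\le2D'(w_0)^2$.*

**Proof.** (a) The suprema of $(w-c)D(w)$ over $0<w\le w_0$ and over $w\ge w_0$ are continuous in $c$, because $D$ is bounded. By the intermediate value theorem, they agree at some $c\in[c_1,c_2]$. Their common value is positive. Both are attained, since the payoff is non-positive for $w\le c$ and vanishes at infinity.

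(b) The optimal margin is $r=-D(w_0)/D'(w_0)$. Optimality gives

$$D(w_0-s)\le\frac{r}{r-s}D(w_0)=D(w_0)\Big(1+\frac sr+\frac{s^2}{r^2}+O(s^3)\Big).$$

Comparing the second-order terms proves the claim. ∎

**Proof of Theorem 3(c).** Take $T_1=\dots=T_{n-1}=0$ and $T_n=1$, and put $\theta:=n^{-2}$. For $w\ge1$, (5) becomes

$$D(w)=\frac n{n+1}\big[(1-\theta)\pi(w+1)+\theta\,\pi(w+n+1)\big].$$

Let $\rho_0>0$ solve $\rho_0(\rho_0+n)=\theta(1-\theta)n^2=1-\theta$. Then $\kappa_n=2\rho_0+(1-\theta)n$. The number $\rho_1:=\theta n/(2-\theta)$ is smaller than $\rho_0$, since

$$\rho_1(\rho_1+n)=\frac{2}{(2-\theta)^2}\le\frac{32}{49}<\frac34\le1-\theta .$$

Fix $\rho\in(\rho_1,\rho_0)$ and $\zeta\in(0,1)$. Set

$$r_0:=\rho+(1-\theta)n,\qquad w_0:=1+r_0,\qquad z:=w_0+n+1 .$$

For $0\le\eta<1$, let $F_\eta$ have hazard rate $1/(\rho+n-\eta)$ on $[z-n,z-n+\eta]$, hazard rate $1/\rho$ on $[z,\infty)$, and hazard rate zero elsewhere. Its MRL function equals $\rho+n-\eta$ on the first interval, equals $\rho$ on the second, and has slope $-1$ elsewhere. So $F_\eta$ is continuous and DMRL, and every cost is non-trivial.

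First let $\eta=0$. For $1\le w\le w_0$ we have $M(w)=r_0+w_0-w$, so $w-M(w)\le1$. For $w=w_0+s$ with $0\le s\le n$, the weight of $m(w+n+1)$ in $M(w)$ is

$$\nu=\frac{\theta e^{-s/\rho}}{1-\theta+\theta e^{-s/\rho}}\ge\theta\Big(1-\frac s\rho\Big).$$

Since $\rho>\rho_1$,

$$M(w)=\rho+(1-\nu)(n-s)\le r_0-(1-\theta)s+\frac{\theta ns}{\rho}\le r_0+s .$$

For $s>n$, we have $M(w)=\rho$. Thus $w-M(w)\ge1$ for all $w\ge w_0$. By (6), all optimal prices at cost $1-\zeta$ lie strictly below $w_0$, and all optimal prices at cost $1+\zeta$ lie strictly above it.

As $\eta\downarrow0$, the ratio $\bar F_\eta/\bar F_0$ tends to $1$ uniformly. By (2), so does the ratio of the expected orders. Hence, for small $\eta>0$, the optimal prices at costs $1-\zeta$ and $1+\zeta$ lie respectively below and above $w_\eta:=w_0+\eta/2$.

Near $w_\eta+1$ and near $w_\eta+n+1$, the density of $F_\eta$ equals $\bar F_\eta/m$. Therefore

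$$\lim_{\eta\downarrow0}\frac{D(w_\eta)D''(w_\eta)}{D'(w_\eta)^2}=r_0\Big(\frac{1-\theta}{\rho+n}+\frac\theta\rho\Big)=1+\frac{\theta(1-\theta)n^2}{\rho(\rho+n)}>2 .$$

By Lemma A.1(b), for small $\eta$ the price $w_\eta$ is not optimal at any cost. By Lemma A.1(a), there are at least two optimal prices at some $c\in[1-\zeta,1+\zeta]$. At that cost,

$$m(b)\ge\rho+z-b-\eta\ge2\rho+(1-\theta)n-\zeta-\eta .$$

This exceeds $\kappa=\kappa\Delta$ if $\rho$ is close enough to $\rho_0$ and $\zeta,\eta$ are small. ∎

**Proof of Corollary 4.** Uniqueness follows by backward induction. If $\hat r+b\le\alpha_L$, then $2\hat r\ge\mathbb E\alpha-b>\hat r$, so $\hat r>0$. For $0<r\le\hat r$, all retailers order almost surely, and $u(r)=\frac n{n+1}r(2\hat r-r)$. Thus $u'(\hat r)=0$, and Theorem 3(b) applies. ∎

### A.3. Proofs of Section 5

For the capacities $(0,\Delta,\dots,\Delta)$, put $\beta:=\frac{n-1}{2(n+1)}$. Lemma 2 gives

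$$D(w)=\beta\,\pi\big((n+1)\Delta+w\big)+\begin{cases}\frac1{n+1}\pi(nw)+\beta\,\pi\big((n+1)\Delta-w\big),&w\le\Delta,\\[4pt] \frac12\,\pi\big((n-1)\Delta+w\big),&w\ge\Delta.\end{cases} \tag{15}$$

Adding $T_1$ to every capacity adds $(n+1)T_1$ to every argument of $\pi$.

**Proof of Theorem 5.** Suppose that the optimal price is unique for all capacities $(0,\Delta,\dots,\Delta)$ with $\Delta\ge0$ and all non-trivial costs $c>0$. For these capacities, $w\le a(w)\le nw$.

*Step 1: all high prices with positive sales are optimal at some cost.* Choose $c_0>0$ with $\pi(2nc_0)>0$. By (3), at cost $c_0$ the price $2c_0$ earns at least $u_0:=c_0\pi(2nc_0)/(n+1)$. Any price $w$ earns at most $a(w)\pi(a(w))$.

Choose $t_0\in(0,\alpha_H)$ such that $t\pi(t)<u_0$ for all $t\ge t_0$. For every $\Delta$, the optimal price $w$ at cost $c_0$ then satisfies $a(w)<t_0$. Now let $t_0<a(w_0)<\alpha_H$. Lemma A.1(a), with $c_1=c_0$ and $c_2=w_0$, shows that $w_0$ is optimal at some non-trivial cost.

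*Step 2: regularity of $F$.* Take $\Delta=0$. By Step 1, for each $t\in(t_0,\alpha_H)$ there is $c<t$ such that $(s-c)\pi(s)\le(t-c)\pi(t)$ for all $s>0$. So $1/\pi$ has a supporting line at every point of $(t_0,\alpha_H)$ and is convex there. Its derivative $\bar F/\pi^2$ is thus non-decreasing. For $t_0<s<t<\alpha_H$, this gives

$$1\le\frac{\bar F(s)}{\bar F(t)}\le\frac{\pi(s)^2}{\pi(t)^2}.$$

Hence $F$ is locally Lipschitz on this interval. Write $f=F'$ wherever the derivative exists.

*Step 3: the support is bounded and the density is unbounded.* Let $t\in(t_0,\alpha_H)$ be a point where $f$ exists, and take $w_0=\Delta=t/n$. Then $a(w_0)=t$, and by (15),

$$D(w_0-s)=\frac{\pi(t-ns)}{n+1}+\beta\,\pi(t+s)+\beta\,\pi\Big(t+\frac{2t}n-s\Big).$$

Expand the first two terms to second order, and bound the third below by its tangent. Lemma A.1(b) applies with

$$K=\Big(\frac{n^2}{n+1}+\beta\Big)f(t)=\Big(n-\frac12\Big)f(t).$$

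Since $D(w_0)\ge\pi(t)/2$ and $-D'(w_0)=\bar F(t)/2+\beta\bar F(t+2t/n)$, we obtain

$$(2n-1)f(t)\pi(t)\le2\big(\bar F(t)+2\beta\bar F(t+2t/n)\big)^2. \tag{16}$$

As $n\ge3$, it follows that almost everywhere on $(t_0,\alpha_H)$,

$$1+m'=\frac{f\pi}{\bar F^2}\le\frac{8n^2}{(2n-1)(n+1)^2}\le\frac9{10}.$$

The function $m$ is positive and locally Lipschitz there, so $\alpha_H<\infty$.

Near $\alpha_H$ we have $\bar F(t+2t/n)=0$, and (16) gives $f\pi/\bar F^2\le2/5$. So $\bar F/\pi^{2/5}$ is positive and non-decreasing near $\alpha_H$. Suppose that $f\le L$ almost everywhere near $\alpha_H$. Then

$$\pi(t)\ge\frac1L\int_t^{\alpha_H}\bar Ff=\frac{\bar F(t)^2}{2L},$$

and so $\bar F/\pi^{2/5}\le(2L)^{2/5}\bar F^{1/5}\to0$, which is impossible. Hence $f(t)\to\infty$ along some sequence $t\uparrow\alpha_H$.

*Step 4: contradiction.* Fix $\Delta>0$ with $(n+2)\Delta<\alpha_H-t_0$. For $t$ far enough along this sequence, let $w_0:=t-(n+1)\Delta$. Then $w_0>\Delta$ and $a(w_0)=t-2\Delta\in(t_0,\alpha_H)$. By Step 1 and (15), Lemma A.1(b) applies with $K=\beta f(t)$. Moreover $|D'(w_0)|\le1$ and $D(w_0)\ge\pi(\alpha_H-2\Delta)/2>0$. Thus $f(t)$ is bounded along the sequence, a contradiction. ∎

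**Proof of Proposition 6.** Existence follows from Theorem 3(a). In both cases $D'$ is locally Lipschitz for $w>c$. Where $D>0$,

$$\frac{d}{dw}\big(w-M(w)\big)=2-\frac{DD''}{(D')^2}\quad\text{a.e.}$$

It therefore suffices to prove that $DD''<2(D')^2$ almost everywhere on this range.

(a) Rescale so that $\alpha_H=1$. Then $\pi=\bar F^2/2$ and $f\le1$. Let $A:=\bar F(a(w))>0$ and $B:=\bar F(3T_2+w)\le A$. Both branches of (15), shifted by $3T_1$, give

$$6D\le\tfrac12(3A^2+B^2),\qquad -6D'\ge3A+B,\qquad 6D''\le10 .$$

The claim follows from $5(3A^2+B^2)<2(3A+B)^2$.

(b) Formula (5) applies. With $t=w+\tau_1$, DMRL gives $D\le m(t)|D'|$. By the monotonicity of $f$ and (10),

$$D''\le\frac n{n+1}f(t)<\frac{\bar F(t)}{m(t)}\le\frac{2|D'|}{m(t)}\quad\text{a.e.}$$

Multiplying the two inequalities proves the claim. ∎

### A.4. Proofs of Section 6

**Proof of Theorem 7.** Let $r$ be optimal, and put $a_0:=a(c)$ and $a_1:=a(c+r)$. The slopes of $a$ lie in $[1,n]$, so

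$$a(c+r/n)\le a_0+r\le a_1 .$$

By (2), (4), (6) and DMRL, we have $r\le m(a_1)$. Thus $m\ge r$ on $[a_0,a_0+r]$, and

$$\pi(a_0+r)=\pi(a_0)\exp\Big(-\int_{a_0}^{a_0+r}\frac{dt}{m(t)}\Big)\ge\frac{\pi(a_0)}e. \tag{17}$$

This estimate follows the argument of Leonardos and Melolidakis (2016). We now compare $r$ with the margin $r/n$. By (3),

$$\frac rn\cdot\frac{\pi(a_0+r)}{n+1}\le u(r/n)\le u(r)\le r\cdot\frac{n\,\pi(a_1)}{n+1}.$$

Hence $\pi(a_1)\ge\pi(a_0)/(en^2)$. Since $m(a_1)\le m(a_0)$,

$$1-P(V\mid U)=\frac{\bar F(a_1)}{\bar F(a_0)}\ge\frac{\pi(a_1)}{\pi(a_0)}\ge\frac1{en^2}.$$

If $c\ge\Delta$, then $a_1=a_0+r$, and (17) gives the lower bound $1/e$ directly.

For sharpness, fix $\gamma>1$ and let $\bar F(t)=\pi(t)=e^{-t}$. Take $c=n^{-2}$ and the capacities $(0,\Delta,\dots,\Delta)$, where $e^{-(n-1)\Delta}=\gamma/n^2$. Then $\Delta\to0$, and $c<\Delta<1$ for large $n$. For $w\ge\Delta$, (15) gives

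$$D(w)=\frac\gamma{n^2}\Big(\frac12+\beta e^{-2\Delta}\Big)e^{-w}.$$

The best price in this range is $c+1$, and it earns $(1+o(1))\gamma/(en^2)$. A price $w<\Delta$ earns at most

$$\frac{we^{-nw}}{n+1}+2\beta\Delta e^{-n\Delta}\le\frac1{en^2}+\frac{\gamma\Delta}{n^2}=\frac{1+o(1)}{en^2}.$$

So $r^*=1$ for large $n$, and

$$1-P(V\mid U)=e^{a(c)-a(c+1)}=\frac{\gamma\,e^{(n-1)c}}{en^2}=(1+o(1))\frac{\gamma}{en^2}.$$

Letting $\gamma\downarrow1$ completes the proof. ∎
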